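# The Kolmogorov–Arnold Theorem at Random Initialization: Phase Transition, Critical Width and Gradient Descent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold Networks (KANs) are named after the theorem that width $2d+1$ represents every continuous function of $d$ variables. That theorem uses specially chosen inner functions, whereas training starts from random ones. We show that it holds at random initialization exactly above a threshold. The inner functions are drawn independently from a multiscale Gaussian scheme whose single parameter fixes their typical local Hölder exponent $\alpha$. If $\alpha\le d$, then almost surely no finite width represents all continuous functions. If $\alpha>d$, the least width that does so almost surely is $\Theta(d+d/(\alpha-d))$, and it equals $2d+1$ once $\alpha/d$ exceeds an absolute constant. For smooth Gaussian inner functions, even entire ones, width $2d+1$ still represents every bounded function if the outer functions are only required to be bounded. Above the threshold, neural tangent kernel (NTK) separability holds for all separated classification problems simultaneously, with nearly optimal margin, at a width independent of the problem. This yields optimization, generalization and differential privacy bounds for gradient descent on the outer layer at constant width.

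## 1 Introduction

KANs [1] place learnable univariate functions on the edges of a network. They are motivated by Kolmogorov's theorem [2]: there are continuous functions $\varphi_{ji}$ such that every continuous $f$ on $[0,1]^d$ can be written as
$$
f(x)=\sum_{j=1}^{m}\Phi_j\Big(\sum_{i=1}^d\varphi_{ji}(x_i)\Big),\qquad m=2d+1,
$$
with continuous outer functions $\Phi_j$. Neither the width nor the inner functions depend on $f$. Whether this matters for learning has long been disputed [3, 4].

Training guarantees for KANs make no use of it. Wang, Zhou, Liznerski and Kloft [5] analyze gradient descent (GD) and its differentially private version (DP-GD) from a random initialization. They assume that the tangent features separate the data with margin $\gamma$, and they require width of order $\gamma^{-6}$ up to logarithms. They test this assumption numerically and leave its characterization open.

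This raises two questions. Can independent random inner functions serve all targets at one fixed width? If so, can the separability assumption be proved at that width? Our contributions are as follows.

- *A phase transition.* For a one-parameter random initialization, Kolmogorov's theorem holds at some finite width if and only if $\alpha>d$ (Theorem 4.1).
- *The critical width.* We determine the least sufficient width up to absolute constants for every $d\ge2$ and every parameter value. For large parameter values it is exactly $2d+1$ (Theorem 4.1).
- *Smooth inner functions.* With bounded outer functions, width $2d+1$ suffices even for random entire inner functions (Theorem 4.3).
- *Separability and training.* We prove NTK separability at constant width and deduce bounds for GD and DP-GD (Theorems 4.4 and 4.5).

**Organization:** Section 2 defines the model. Sections 3 and 4 state the results, and Section 5 discusses their implications. Sections 6 and 7 cover related work and limitations. Proofs are in the appendix.

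## 2 Kolmogorov–Arnold Networks: A Primer

### 2.1 Kolmogorov–Arnold representation

Throughout, $d\ge2$. A tuple $\psi=(\psi_1,\dots,\psi_m)$ of continuous real functions on $[0,1]^d$ is **universal** if every $f\in C([0,1]^d)$ equals $\sum_j\Phi_j\circ\psi_j$ for some $\Phi_j\in C(\mathbb R)$.

Two obstructions are classical. No tuple with $m\le2d$ is universal [6]. No tuple of continuously differentiable functions is universal, whatever its width [7]. In particular, a first layer of cubic splines with Gaussian coefficients is never universal.

### 2.2 Cascade initialization

Let $\sigma(u)=1/(1+e^{-u})$ and fix $\beta>0$. Attach an independent $g_I\sim\mathcal N(0,1)$ to each dyadic interval $I\subseteq[0,1)$. Start with mass one, and split the mass of $I$ between its left and right halves in the proportions $\sigma(\beta g_I)$ and $\sigma(-\beta g_I)$. This defines a random probability measure $\nu$, in the manner of Dubins and Freedman [8]. Its distribution function $\varphi$ is almost surely continuous and strictly increasing.

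Take independent copies $(\nu_{ji},\varphi_{ji})$ and independent gains $w_{ji}\sim\mathcal N(0,1)$, and set
$$
\psi_j(x)=\sum_{i=1}^d w_{ji}\,\varphi_{ji}(x_i),\qquad j\in[m]. \tag{1}
$$
The relevant parameter is
$$
\alpha=\mathbb E\log_2(1+e^{\beta g}),\qquad g\sim\mathcal N(0,1),
$$
which increases from $1$ to $\infty$ with $\beta$. A typical dyadic interval of length $2^{-k}$ has mass about $2^{-\alpha k}$.

### 2.3 Two-layer KANs with B-splines

We use the architecture of [5] with degree-one B-splines (hat functions) $b_0,\dots,b_{p-1}$ on $[0,1]$, where $p=2^J+1$ and $b_q$ peaks at $q2^{-J}$:
$$
f_c(x)=\frac1{\sqrt m}\sum_{j,q}c_{jq}\,b_q(u_j(x)),\qquad
u_j(x)=\sigma\Big(\frac1{\sqrt d}\sum_{i,q}a_{ijq}\,b_q(x_i)\Big). \tag{2}
$$
We initialize $a_{ijq}=w_{ji}\varphi_{ji}(q2^{-J})$ and $c=0$. The first layer thus interpolates (1) on the grid, using $p-1$ Gaussian variables per edge.

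## 3 Overview of Our Results

### 3.1 Representation

**Theorem 3.1 (Informal version of Theorems 4.1 and 4.3).** *The cascade initialization is universal at a finite width exactly when $\alpha>d$. The width needed is of order $d+d/(\alpha-d)$, and is $2d+1$ for large $\alpha/d$. For smooth Gaussian inner functions, width $2d+1$ suffices with bounded outer functions.*

### 3.2 Optimization, Generalization and Privacy

**Theorem 3.2 (Informal version of Theorems 4.4 and 4.5).** *Let $\alpha>d$ and $\zeta>0$. Suppose the two classes are more than $h$ apart and are covered by $N$ cubes of side $h$. At a width depending only on $(d,\alpha,\zeta)$, the NTK margin is at least $h^\zeta/\sqrt N$. With $n$ samples, GD attains risk $\widetilde O(Nh^{-2\zeta}/n)$ and DP-GD attains risk $\widetilde O(Nh^{-2\zeta}/(n\epsilon))$.*

### 3.3 Comparison to Prior Work

**Representation.** Known universal inner functions come from deterministic constructions [2, 9] or from Baire category arguments [10]. Category arguments give no probability bound for a prescribed initialization. To our knowledge, Theorem 4.1 is the first version of Kolmogorov's theorem for i.i.d. inner functions of an explicit law.

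**Training.** The analysis of [5] assumes the margin, and that of [11] assumes a positive definite limiting kernel. Both require a width that grows with the difficulty of the problem. Here the margin is proved and the width is constant. Those works train both layers from Gaussian spline coefficients, so our training bounds do not subsume theirs.

## 4 Preliminaries and Main Results

### 4.1 Preliminaries

Write $\theta=\alpha-d$. Let $m^*(d,\beta)$ be the least $m$ for which (1) is almost surely universal, or $\infty$ if there is none.

A set $Z\subseteq[0,1]^d\times\{\pm1\}$ is **$h$-separated** if inputs with opposite labels are more than $h$ apart in $\|\cdot\|_\infty$. Let $N(Z,h)$ be the least number of axis-parallel cubes of side $h$ covering its inputs. We say that $Z$ has **NTK margin** $\gamma$ if some unit vector $c^\circ$ satisfies
$$
y\,\langle\nabla_c f_c(x),c^\circ\rangle\ge\gamma\qquad\text{for all }(x,y)\in Z.
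$$
This is the separability condition of [5], with a witness supported on the outer layer. Note that $\nabla_cf_c(x)$ does not depend on $c$ and has norm at most one.

### 4.2 Representation Guarantees

**Theorem 4.1 (Phase transition and critical width).** *Let $\psi$ be given by (1).*

*(a) If $\theta<d/(16m)$, then almost surely $\psi$ is not universal.*

*(b) If $\theta>0$ and $m\ge5000\,d(1+1/\theta)$, then almost surely $\psi$ is universal.*

*(c) If $\beta\ge400d$ and $m\ge2d+1$, then almost surely $\psi$ is universal.*

*Together with [6], this gives $m^*=\infty$ for $\alpha\le d$, $m^*=2d+1$ for $\beta\ge400d$, and, with absolute constants,*
$$
m^*(d,\beta)\asymp d+\frac{d}{\alpha-d}\qquad\text{for }\alpha>d.
$$

*Discussion of Results.* In (b) and (c), a single draw represents every continuous function at every point of the cube. The critical case $\alpha=d$ falls on the negative side. It occurs at a value of $\beta$ between $\sqrt{2\pi}\ln2\cdot(d-1)$ and $\sqrt{2\pi}\ln2\cdot d$.

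**Remark 4.2 (Key proof idea).** At scale $2^{-k}$ the cube has $2^{dk}$ cells, and a neuron maps a typical cell to an interval of length about $2^{-\alpha k}$. There is room for these intervals on the line when $\alpha>d$.

The difficulty is that atypical points must be represented too. Discarding each neuron wherever it is atypical would cost width of order $\theta^{-2}$. We instead give every dyadic interval a code length, which is shortened when many neurons are atypical there. Such intervals are rare, so they can be subdivided further without creating too many cells. The matching lower bound uses a measure that leans slightly toward the steep regions of all neurons at once.

### 4.3 Smooth Inner Functions

The obstruction to smooth inner functions disappears if the outer functions may be arbitrary bounded functions.

**Theorem 4.3 (Bounded representation).** *Let $\varphi_{ji}$ be independent centered Gaussian processes on $[0,1]$ with almost surely Lipschitz paths. Assume that their values at distinct points have nonsingular covariance matrices. If $m\ge2d+1$, then almost surely every bounded $f:[0,1]^d\to\mathbb R$ has a representation*
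$$
f(x)=\sum_{j=1}^m\Phi_j\Big(\sum_{i=1}^d\varphi_{ji}(x_i)\Big),\qquad \|\Phi_j\|_\infty\le\frac{\|f\|_\infty}{m-2d}.
$$

*Discussion of Results.* The random entire function $\sum_{s\ge0}g_st^s/s!$ satisfies the hypotheses. The proof uses the axiom of choice, and we do not claim that the $\Phi_j$ are measurable. On a finite dataset they can be replaced by smooth functions with the same bound. That bound is independent of the size of the dataset, even if the dataset is chosen after the initialization.

### 4.4 NTK Separability

**Theorem 4.4 (Separability at constant width).** *Consider the network (2). In each case below, almost surely there is $h_0>0$ with the following property. For every $h\le h_0$ there is a grid size $p$ for which every $h$-separated set $Z$ has the stated NTK margin $\gamma$.*

*(a) If $\beta\ge400d$ and $m\ge2d+1$, then $p\le h^{-11\beta}$ and $\gamma\ge h^{6\beta}$.*

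*(b) If $\alpha>d$, $\zeta>0$ and $m\ge m_0(d,\alpha,\zeta)$, then $p\le h^{-2\alpha}$ and $\gamma\ge h^\zeta/\sqrt{N(Z,h)}$.*

*Discussion of Results.* Part (b) is nearly optimal. The inputs of $Z$ contain $N'\ge2^{-d}N(Z,h)$ points that are pairwise more than $h$ apart. For any features of norm at most one, averaging over random signs shows that some labeling of these points has margin at most $1/\sqrt{N'}$.

### 4.5 Gradient Descent and Differentially Private Gradient Descent

Let $S$ consist of $n$ i.i.d. examples from a distribution supported on $Z$. Write $\mathcal L_S$ and $\mathcal L$ for the empirical and population logistic risks. From $c(0)=0$, run
$$
c(t+1)=c(t)-\nabla\mathcal L_S(c(t))+\xi(t),\qquad 0\le t<T.
$$
For GD, $\xi(t)=0$. For DP-GD, the $\xi(t)$ are independent $\mathcal N(0,T^{-1}\mathbf I)$ vectors.

**Theorem 4.5 (Training bounds).** *Let $Z$ have NTK margin $\gamma$, and put $\Lambda=4+\gamma^{-2}\ln^2T$.*

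*(a) GD satisfies $\mathcal L_S(c(T))\le\Lambda/T$ and $\mathbb E\,\mathcal L(c(T))\le\Lambda(1/T+2/n)$.*

*(b) Let $\epsilon\le1$, $\delta\le1/e$ and $T=\lfloor n\epsilon/(4\sqrt{\ln(1/\delta)})\rfloor\ge1$. Then DP-GD is $(\epsilon,\delta)$-differentially private, and*
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal L(c(t))\le\Lambda\Big(\frac1T+\frac2n\Big)\lesssim\frac{\Lambda\sqrt{\ln(1/\delta)}}{n\epsilon}.
$$

This is a standard convex argument, included to make the consequences of Theorem 4.4 explicit. Combining it with Theorem 4.4(b), with $T=n$ for GD, gives Theorem 3.2.

## 5 Practical Implications

We report no experiments, and our constants are not optimized. The theorems have two qualitative consequences.

**Grid refinement can replace width.** Above the threshold, a harder problem needs a finer grid but no additional neurons. Refining the first layer only draws further levels of the cascade.

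**Uneven initial slopes help.** Universality comes from edge functions that are very flat on most of their domain. Independence places their steep parts in different locations, so the neurons need no coordination.

## 6 Related Work

**Superposition theory.** Lemma A.2 is Kolmogorov's iteration [2]. Testing universality against signed measures follows Sternfeld, who also showed that bounded and continuous representability can differ on compact metric spaces [12]. Theorem 4.3 exhibits this difference for analytic functions on the cube. Recent work on random translations [13] obtains almost-everywhere representations with specially chosen inner functions.

**Techniques.** The energy calculation in Appendix B.1 is Kaufman's proof of Marstrand's projection theorem [14]. Almost-everywhere injectivity of random projections is studied in [15], whereas we need a statement at every point. Inequality (7) has the form of Hrushovski's predimension inequality [16]. Thorup's double tabulation hashing [17] is a discrete analogue of Theorem 4.3.

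**Training KANs.** The proof of Theorem 4.5 follows stability arguments of [18, 19]. Dimension-free private bounds for linear models appear in [20]. Private KAN training with correlated noise is analyzed in [21].

## 7 Conclusion and Limitations

Kolmogorov's theorem holds for independent random inner functions above a sharp threshold, and it can hold at his original width. This turns NTK separability into a provable property of constant-width KANs.

Our training bounds keep the first layer fixed, and joint training remains open. We prove no useful modulus of continuity for the outer functions. Below the threshold we rule out exact representation, but not approximation. Finally, the grid size is exponential in $d$, in line with worst-case lower bounds for spline KANs [22].

## References

1. Z. Liu et al. KAN: Kolmogorov–Arnold networks. ICLR, 2025.
2. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
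3. F. Girosi, T. Poggio. Representation properties of networks: Kolmogorov's theorem is irrelevant. *Neural Comput.* 1, 1989.
4. V. Kůrková. Kolmogorov's theorem is relevant. *Neural Comput.* 3, 1991.
5. P. Wang, J. Zhou, P. Liznerski, M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov–Arnold networks. ICML, 2026. arXiv:2601.22409.
6. Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.
7. A. G. Vitushkin, G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.
8. L. Dubins, D. Freedman. Random distribution functions. Fifth Berkeley Symposium, 1967.
9. J. Braun, M. Griebel. On a constructive proof of Kolmogorov's superposition theorem. *Constr. Approx.* 30, 2009.
10. J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.
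11. Y. Gao, V. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov–Arnold networks. *IEEE Trans. Inf. Theory*, 2025.
12. Y. Sternfeld. Uniform separation of points and measures and representation by sums of algebras. *Israel J. Math.* 55, 1986.
13. Kolmogorov–Arnold stability under random translations. arXiv:2612.34238.
14. R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.
15. K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity* 33, 2020.
16. E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.
17. M. Thorup. Simple tabulation, fast expanders, double tabulation, and high independence. FOCS, 2013.
18. Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
19. M. Schliserman, T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022.
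20. S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
21. P. Wang et al. Optimization risk bounds for Kolmogorov–Arnold networks trained by DP-SGD with correlated noise. arXiv:2605.12648.
22. Y. Ni et al. Kolmogorov–Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480.
23. A. Schrijver. *Combinatorial Optimization*, Chapter 42. Springer, 2003.
24. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

# Appendix

## A Useful Lemmas

Dyadic intervals are half-open, and those of level $l$ have length $2^{-l}$. Let $I_l(t)$ be the one containing $t$. A dyadic box is a product of dyadic intervals, and $z_B$ is the lower corner of a box $B$. Write $\varphi_j(x)=(\varphi_{ji}(x_i))_{i\le d}$ and $w_j=(w_{ji})_{i\le d}$.

Put $\beta'=\beta/\ln2$. For a fixed interval $I$ of level $l$, the quantity $S(I)=-\log_2\nu(I)$ is a sum of $l$ independent copies of $X=\log_2(1+e^{\beta g})$. Since $\beta'g_+\le X\le1+\beta'g_+$,
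$$
\alpha-1\le\beta'/\sqrt{2\pi}\le\alpha. \tag{3}
$$

**Lemma A.1 (Cascade estimates).** *For $I$ of level $l\ge1$, $z\ge0$ and either sign,*
$$
\mathbb P\big(\pm(S(I)-\alpha l)\ge\alpha z\big)\le e^{-z^2/(16l)}. \tag{4}
$$
*Almost surely each $\varphi_{ji}$ is continuous, and for all large $l$ and all $j,x,x'$,*
$$
\|x-x'\|_\infty\ge2^{1-l}\ \Longrightarrow\ \|\varphi_j(x)-\varphi_j(x')\|_2\ge2^{-5\alpha l}. \tag{5}
$$

*Proof.* $S(I)$ is a $\beta'\sqrt l$-Lipschitz function of standard Gaussians. Gaussian concentration and (3) give (4), because $4\pi<16$.

Summing over level $l$, we have $\mathbb E\sum_I\nu(I)^2=(\mathbb E[\sigma(\beta g)^2+\sigma(-\beta g)^2])^l\to0$. The largest mass at level $l$ therefore decreases to zero, which gives continuity.

By (4) with $z=4l$, some interval of level $l$ has mass below $2^{-5\alpha l}$ with probability at most $(2/e)^l$. Every interval of length $2^{1-l}$ contains an interval of level $l$, so Borel–Cantelli gives (5). ∎

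An **$(r,h,M)$-cover** is a family of sets $G_1,\dots,G_m\subseteq[0,1]^d$ such that every point lies outside at most $M$ of them, and
$$
x,x'\in G_j,\quad|\psi_j(x)-\psi_j(x')|\le r\ \Longrightarrow\ \|x-x'\|_\infty\le h.
$$

**Lemma A.2 (Kolmogorov's iteration).** *Let $m>2M$. If for every $h>0$ there is an $(r,h,M)$-cover with some $r>0$, then $\psi$ is universal. If there is a $(0,0,M)$-cover, then every bounded $f$ equals $\sum_j\Phi_j\circ\psi_j$ with $\|\Phi_j\|_\infty\le\|f\|_\infty/(m-2M)$.*

*Proof.* Let $f$ be continuous with $\|f\|_\infty=1$ and modulus of continuity $\omega$. Take a partition of unity on $\mathbb R$ by hat functions with supports of length $r$, and define $\Phi_j$ as a combination of these hats. If a support contains $\psi_j(x)$ for some $x\in G_j$, choose one such $x$ and use the coefficient $f(x)/(m-M)$. Otherwise use zero.

Then $|\Phi_j|\le1/(m-M)$. On $G_j$, the function $\Phi_j\circ\psi_j$ is within $\omega(h)/(m-M)$ of $f/(m-M)$. At a point lying in exactly $s\ge m-M$ of the sets,
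$$
\Big|f-\sum_j\Phi_j\circ\psi_j\Big|\le\Big(\frac{s}{m-M}-1\Big)+\frac{m-s}{m-M}+2\omega(h)=\frac M{m-M}+2\omega(h).
$$
Fix $\lambda\in(M/(m-M),1)$ and choose $h$ so that this is at most $\lambda$. Repeat the construction on the rescaled residual. The resulting series of outer functions converge uniformly and represent $f$.

For the second claim, $\psi_j$ is injective on $G_j$. Set $\Phi_j\circ\psi_j=f/(m-M)$ on $G_j$, and $\Phi_j=0$ off $\psi_j(G_j)$. The residual contracts by the factor $M/(m-M)$, and summing the geometric series gives the bound. ∎

**Lemma A.3 (From boxes to covers).** *Fix the measures $\nu_{ji}$ and numbers $\kappa>0$, $M_0\ge0$. For each $k$ in an infinite set of positive integers, suppose we are given $r>0$, an integer $l\le k$ and families $\mathcal B_1,\dots,\mathcal B_m$ of dyadic boxes such that:*

1. *the $i$-th side of each box in $\mathcal B_j$ has level in $[k,2k]$ and $\nu_{ji}$-mass at most $r$;*
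2. *each $x\in[0,1)^d$ lies in a box of $\mathcal B_j$ for all but at most $M_0$ indices $j$;*
3. *for every $j$ and $B\in\mathcal B_j$,*
$$
\pi_j(B):=\sum_{B'\in\mathcal B_j:\ \|z_B-z_{B'}\|_\infty\ge2^{1-l}}\frac{kr}{\|\varphi_j(z_B)-\varphi_j(z_{B'})\|_2}\le2^{-\kappa k}.
$$

*Then, almost surely over the gains, for all large such $k$ there is an $(r,\,2^{2-l},\,M_0+\lceil3d/\kappa\rceil-1)$-cover in which $G_j$ is a union of closures of boxes from $\mathcal B_j$. It remains a cover if the $\varphi_{ji}$ are replaced by their piecewise linear interpolants on a grid containing all endpoints of the sides.*

*Proof.* Call $B\in\mathcal B_j$ *spoiled* if $|\psi_j(z_B)-\psi_j(z_{B'})|\le kr$ for some $B'$ in the sum. This difference is a centered Gaussian with standard deviation $\|\varphi_j(z_B)-\varphi_j(z_{B'})\|_2$. Hence $B$ is spoiled with probability at most $\pi_j(B)$, and such events are independent for different $j$.

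For each cube of level $2k$ and each $j$, fix a box of $\mathcal B_j$ containing the cube, if one exists. The probability that some cube has at least $\lceil3d/\kappa\rceil$ spoiled boxes is at most $2^{2kd}\cdot2^m\cdot2^{-3kd}$, which is summable in $k$. Let $G_j$ be the union of the closures of the unspoiled boxes in $\mathcal B_j$. Borel–Cantelli gives the bound on the number of sets missing a point.

If $x\in\overline B$, then $|\psi_j(x)-\psi_j(z_B)|\le\|w_j\|_1r$. Take $k\ge1+2\max_j\|w_j\|_1$. Let $x\in\overline B$ and $x'\in\overline{B'}$ lie in unspoiled boxes and satisfy $|\psi_j(x)-\psi_j(x')|\le r$. Their corner values differ by at most $kr$, so $\|z_B-z_{B'}\|_\infty<2^{1-l}$. Thus $\|x-x'\|_\infty\le2^{1-l}+2^{1-k}\le2^{2-l}$.

This last step uses only the monotonicity of the $\varphi_{ji}$ and their values at the endpoints. Interpolation preserves both. ∎

For large $l$, (5) gives
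$$
\pi_j(B)\le kr\,2^{5\alpha l}\,|\mathcal B_j|. \tag{6}
$$

## B Proofs for Representation

### B.1 Proof of Theorem 4.1(a)

**Step 1: a tilted measure.** Set $\tau=0$ if $\alpha<d$, and $\tau=1/4$ otherwise. Fix a coordinate $i$, and let $g_{j,I}$ be the Gaussian attached to $I$ in $\nu_{ji}$. Define a probability measure $\mu_i$ by giving the left half of each $I$ the proportion $(1+\chi_I)/2$, where
$$
\chi_I=\frac\tau m\sum_{j=1}^m\operatorname{sign}(g_{j,I}).
$$
An interval of level $l$ has $\mu_i$-mass at most $(5/8)^l$.

Draw the cascades and then $t\sim\mu_i$. The Gaussians met along the path to $t$, together with the direction taken, are i.i.d. across levels. By the strong law, almost surely, for $\mu_i$-almost every $t$ and every $j$,
$$
-\tfrac1l\log_2\mu_i(I_l(t))\to D,\qquad-\tfrac1l\log_2\nu_{ji}(I_l(t))\to\alpha'>0.
$$
The binary entropy of $(1+\chi)/2$ is at least $1-\chi^2$, so $D\ge1-\tau^2/m$. Since $\log_2(\sigma(\beta g)/\sigma(-\beta g))=\beta'g$,
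$$
\alpha'=\alpha-\frac{\beta'}2\,\mathbb E[\chi_Ig_{j,I}]=\alpha-\frac{\tau\beta'}{m\sqrt{2\pi}}.
$$
We claim that $\alpha'<dD$. This is immediate when $\tau=0$. Otherwise (3) gives $\beta'/\sqrt{2\pi}\ge d-1\ge d/2$, and so
$$
\alpha'\le\alpha-\frac d{8m}<d-\frac d{16m}\le dD.
$$

**Step 2: finite energy.** Fix such a realization of the cascades, and choose $s\in(1/d,D/\alpha')$. There are a constant $C$ and sets $E_i$ with $\mu_i(E_i)>0$ such that every dyadic $I$ meeting $E_i$ satisfies $\mu_i(I)\le C\nu_{ji}(I)^s$ for all $j$.

Consider the preimage under $\varphi_{ji}$ of an interval of length $\rho\le1/2$. Up to endpoints, it is a disjoint union of dyadic intervals, at most two per level, each of $\nu_{ji}$-mass at most $\rho$. Its intersection with $E_i$ therefore has $\mu_i$-mass at most
$$
2\sum_l\min\{(5/8)^l,C\rho^s\}=O(\rho^s\ln(1/\rho)).
$$
Let $\mu=\bigotimes_i\mu_i|_{E_i}$. Since $sd>1$, for every $j$,
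$$
\iint\frac{d\mu(x)\,d\mu(x')}{\|\varphi_j(x)-\varphi_j(x')\|_2}<\infty.
$$

**Step 3: cancellation.** Multiply $\mu$ by an independent uniform sign on each cube of level $k$, and call the result $\mu^{(k)}$. Let $F_{jk}(\omega)=\int e^{\mathrm i\omega\psi_j}d\mu^{(k)}$. Averaging over the signs and the gains gives
$$
\mathbb E\int_{\mathbb R}|F_{jk}|^2\,d\omega=\sqrt{2\pi}\iint_{x,x'\text{ in the same cube}}\frac{d\mu(x)\,d\mu(x')}{\|\varphi_j(x)-\varphi_j(x')\|_2}.
$$
This tends to zero by dominated convergence. Along a subsequence, almost surely $\|F_{jk}\|_{L^2}\to0$ for all $j$.

By Plancherel's theorem, the pushforward $(\psi_j)_\#\mu^{(k)}$ has a density tending to zero in $L^2$. It is supported in a fixed bounded interval, so its total variation norm also tends to zero.

If $\psi$ were universal, the open mapping theorem would give $C'$ such that every continuous $f$ has a representation with $\|\Phi_j\|_\infty\le C'\|f\|_\infty$. Then, along the subsequence,
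$$
0<\|\mu\|=\sup_{\|f\|_\infty\le1}\int f\,d\mu^{(k)}\le C'\sum_j\|(\psi_j)_\#\mu^{(k)}\|\to0,
$$
a contradiction. ∎

### B.2 Proof of Theorem 4.1(b)

Let $k$ range over powers of two and set $r=2^{-\alpha k}$. In Steps 1 and 2 we fix a coordinate $i$ and write $S_j=-\log_2\nu_{ji}$.

**Step 1: code lengths.** For $I$ of level $k$, define
$$
\eta_j(I)=\Big(1-\frac{S_j(I)}{\alpha k}\Big)_+,\qquad\Delta(I)=\frac1{32}\sum_j\eta_j(I)^2.
$$
By (4), $k\eta_j^2/16$ is stochastically dominated by a standard exponential variable. Hence $\mathbb E\,2^{k\Delta(I)}\le2^m$.

Call a descendant $I'\subset I$ of level $k+u$ *slow for $j$* if $S_j(I')-S_j(I)<\alpha u/2$. By (4), this has probability at most $e^{-u/64}$. Let $U(I)$ be the largest $u\in[k]$ for which some descendant of level $k+u$ is slow for at least $256$ indices, or $0$ if there is none. For $u\ge1$,
$$
\mathbb P(U(I)=u)\le2^u2^me^{-4u}\le2^{m-3u},
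$$
so $\mathbb E\,2^{2U(I)}\le2^{m+1}$.

The variables $\Delta(I)$ and $U(I)$ depend on disjoint sets of Gaussians. By Markov's inequality and Borel–Cantelli, almost surely for all large $k$,
$$
\sum_{I\text{ of level }k}2^{-k+k\Delta(I)+2U(I)}\le k^2.
$$
In particular, $\Delta(I)<2$ and $U(I)<k$ for every $I$.

For $I'\subseteq I$ of level in $[k,2k]$, define its code length by
$$
\ell_i(I')=\operatorname{level}(I')-k\Delta(I)-2U(I).
$$
Summing over all these levels gives $\sum_{I'}2^{-\ell_i(I')}\le(k+1)k^2$.

**Step 2: the total excess is bounded at every point.** Fix $t\in[0,1)$ and evaluate $\eta_j,\Delta,U$ at $I_k(t)$. Let $v_j$ be the least $v\ge0$ with $\nu_{ji}(I_{k+v}(t))\le r$. Define the excess
$$
e_{ji}(t)=\begin{cases}(v_j-k\Delta-2U)_+,&v_j\le k,\\ k,&v_j>k.\end{cases}
$$
If $v_j\le k$, then $\ell_i(I_{k+v_j}(t))\le k+e_{ji}(t)$. We claim that $\sum_je_{ji}(t)\le1200k$ for large $k$.

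Indices with $v_j\le1$ contribute at most $m$. For any other index, let $u$ be the largest power of two with $u<v_j$ and $u\le k$. Then
$$
S_j(I_{k+u}(t))-S_j(I_k(t))<\alpha k\eta_j.
$$
So either $u<2k\eta_j$, or $I_{k+u}(t)$ is slow for $j$. If $v_j\le k$, we also have $v_j\le2u\le k$. There are three cases.

- *$v_j>k$.* Here $u=k$. Fewer than $256$ indices are slow, because $U<k$. At most $128\Delta\le256$ indices have $\eta_j>1/2$. The contribution is at most $512k$.
- *$v_j\le k$ and $u<2k\eta_j$.* Here $\Delta>0$ and $e_{ji}(t)\le k(4\eta_j-\Delta)_+\le4k\eta_j^2/\Delta$. The contribution is at most $128k$.
- *$v_j\le k$ and $I_{k+u}(t)$ is slow for $j$.* A positive excess forces $u>U$. For each such $u$ there are fewer than $256$ indices, each with excess at most $2u$. Summing over $u=1,2,4,\dots,k/2$ gives at most $512k$.

The total is at most $m+1152k$, which proves the claim.

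**Step 3: boxes.** Let $\mathcal B_j$ consist of the boxes $\prod_iI_i$ whose sides have level in $[k,2k]$ and satisfy
$$
\nu_{ji}(I_i)\le r\ \text{ for all }i,\qquad\sum_i\ell_i(I_i)\le k(d+\theta/2).
$$
By Step 1, $|\mathcal B_j|\le((k+1)k^2)^d\,2^{k(d+\theta/2)}$.

A point $x$ lies in a box of $\mathcal B_j$ whenever $\sum_ie_{ji}(x_i)<k\min\{1,\theta/2\}$. By Step 2, this fails for at most $M_0=1200\,d\max\{1,2/\theta\}$ indices.

Take $l=\lfloor\theta k/(40\alpha)\rfloor$. By (6), for large $k$,
$$
\pi_j(B)\le k^{O(d)}\,2^{-3\theta k/8}\le2^{-\theta k/4}.
$$
Lemma A.3 gives covers with $h=2^{2-l}\to0$ and $M\le M_0+12d/\theta\le2412\,d(1+1/\theta)$. Since $m>2M$, Lemma A.2 applies. ∎

### B.3 Proof of Theorem 4.1(c)

Set $r=2^{-\beta k/40}$. We have $X\ge\beta g_+$ and $\mathbb Ee^{-4g_+}\le\frac12+\frac1{4\sqrt{2\pi}}\le0.6$. For $I$ of level $k$, Chernoff's bound gives
$$
\mathbb P(\nu_{ji}(I)>r)\le(0.6\,e^{1/10})^k\le(2/3)^k.
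$$
The probability that, for some $i$ and $I$, this happens for two indices $j$ is at most $dm^2(8/9)^k$. Almost surely, for all large $k$, it therefore happens for at most one $j$ for each pair $(i,I)$.

Let $\mathcal B_j$ consist of the cubes of level $k$ whose $i$-th side has $\nu_{ji}$-mass at most $r$ for every $i$. Condition 2 of Lemma A.3 holds with $M_0=d$.

Take $l=\lfloor k/400\rfloor$. Since $\alpha\le\beta$ by (3), inequality (6) gives
$$
\pi_j(B)\le k\,2^{dk-\beta k/80}\le k\,2^{-4dk}\le2^{-3dk}.
$$
Lemma A.3 with $\kappa=3d$ yields an $(r,\,8\cdot2^{-k/400},\,d)$-cover for all large $k$. Lemma A.2 applies because $m>2d$. ∎

## C Proof for Smooth Inner Functions

*Proof of Theorem 4.3.* Here $\psi_j(x)=\sum_i\varphi_{ji}(x_i)$. Let $E=[d]\times[0,1]$. For finite $A\subset E$, let $\rho_j(A)$ be the dimension over $\mathbb Q$ of the span of $\{\varphi_{ji}(t):(i,t)\in A\}$. This is the rank function of a matroid.

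**Step 1: few rational relations.** We show that almost surely
$$
\sum_{j=1}^m\big(|A|-\rho_j(A)\big)\le|A|\qquad\text{for every finite }A\subset E. \tag{7}
$$
Fix $N$, indices $i_1,\dots,i_N$, and integer matrices $R_1,\dots,R_m$ with $N$ columns. Assume that each matrix has linearly independent rows, and that they have $R>N$ rows in total. Fix also an integer $s\ge1$. Let $K$ be the compact set of $t\in[0,1]^N$ with $|t_a-t_{a'}|\ge1/s$ whenever $a\ne a'$ and $i_a=i_{a'}$. Define
$$
F(t)=\Big(R_j\,\big(\varphi_{j,i_a}(t_a)\big)_{a\le N}\Big)_{j\le m}\in\mathbb R^R.
$$
The covariance of $F(t)$ is continuous and nonsingular on $K$, so its density is bounded uniformly on $K$.

Suppose $F$ is $L$-Lipschitz and vanishes somewhere on $K$. Then $\|F\|\le L\varepsilon$ at some point of a fixed $\varepsilon$-net of $K$ of size $O(\varepsilon^{-N})$. This has probability $O(\varepsilon^{R-N})$, which tends to zero with $\varepsilon$. A violation of (7) produces such a zero for one of countably many choices of $(N,(i_a),(R_j),s,L)$. This proves (7).

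**Step 2: a coloring.** We use the following consequence of the matroid union theorem [23]. Matroids on a finite set $A$ with rank functions $r_j$ have pairwise disjoint bases if and only if
$$
\sum_j\big(r_j(A)-r_j(A\setminus B)\big)\le|B|\qquad\text{for all }B\subseteq A.
$$
For the dual of the matroid $\rho_j$ on $A$, we have $r_j(A)-r_j(A\setminus B)=|B|-\rho_j(B)$. By (7), these duals have disjoint bases $P_1,\dots,P_m$, and $A\setminus P_j$ is a basis for $\rho_j$.

Give the elements of $P_j$ color $j$, and color the remaining elements arbitrarily. For each $j$, the values $\varphi_{ji}(t)$ indexed by the elements not of color $j$ are then rationally independent. By compactness of $[m]^E$, there is a coloring of all of $E$ with this property.

**Step 3: an exact cover.** Let $G_j$ be the set of $x$ for which no pair $(i,x_i)$ has color $j$. Each point lies outside at most $d$ of these sets. For distinct $x,x'\in G_j$, the difference $\psi_j(x)-\psi_j(x')$ is a nontrivial integer combination of rationally independent numbers, so it is nonzero. This is a $(0,0,d)$-cover, and Lemma A.2 completes the proof. ∎

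## D Proofs for NTK Separability, GD and DP-GD

### D.1 Proof of Theorem 4.4

Implied constants may depend on the initialization and on $d,\beta,m,\zeta$, but not on $k$, $h$ or $Z$.

**From a cover to a margin.** Suppose Lemma A.3 gives an $(r,h,M)$-cover made of cubes of level $k$, with $m>2M$ and $r\le2^{-k}$. On the interval $|v|\le\max_j\|w_j\|_1$, the map $v\mapsto\sigma(v/\sqrt d)$ has slope in $[s_0,1]$ for some $s_0>0$. Choose the least $J$ with $2^{1-J}\le s_0r$. Then $p=O(1/r)$ and $J\ge k$, so the cover is valid for the first layer of (2).

If $x,x'\in G_j$ and $b_q$ is positive at both $u_j(x)$ and $u_j(x')$, then $\|x-x'\|_\infty\le h$. We may therefore set $c^*_{jq}=y$ whenever some $(x,y)\in Z$ has $x\in G_j$ and $b_q(u_j(x))>0$, and $c^*_{jq}=0$ otherwise.

For $(x,y)\in Z$, each neuron with $x\in G_j$ outputs exactly $y$, and every other neuron outputs a value in $[-1,1]$. The former are a strict majority, so $yf_{c^*}(x)\ge1/\sqrt m$. Hence
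$$
\gamma\ge\frac1{\sqrt m\,\|c^*\|_2}. \tag{8}
$$

**Part (a).** Use the cover from Appendix B.3, with the least $k$ such that $8\cdot2^{-k/400}\le h$. Then $p=O(h^{-10\beta})$. Since $\|c^*\|_2^2\le mp$, inequality (8) proves the claim for small $h$.

**Part (b).** Put $\lambda=\min\{\theta/12,\ \zeta\theta/(4d)\}$. Call an interval of level $k$ *typical for $(j,i)$* if, for each $a\in[k]$, its ancestor of level $a$ and the neighbors of that ancestor all have $\nu_{ji}$-mass in $[2^{-\alpha a-\lambda k},2^{-\alpha a+\lambda k}]$.

By (4), this fails with probability at most $6k\,e^{-\lambda^2k/(16\alpha^2)}$. Let $M_1=\lceil16\alpha^2/\lambda^2\rceil$. The probability that, in some coordinate, some interval is atypical for $M_1$ indices $j$ is at most $d\,2^{k+m}(6k)^{M_1}e^{-k}$. This is summable in $k$.

Let $\mathcal B_j$ consist of the cubes of level $k$ with typical sides. For large $k$, conditions 1 and 2 of Lemma A.3 hold with $r=2^{-(\alpha-\lambda)k}$ and $M_0=dM_1$.

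Take $l=\lfloor(1-3\lambda/\theta)k\rfloor$. For $a\le l$, at most $8^d2^{(k-a)d}$ cubes $B'$ satisfy $\|z_B-z_{B'}\|_\infty\in[2^{1-a},2^{2-a})$. In a coordinate attaining this distance, a neighbor of the level-$a$ ancestor of the side of $B$ lies between the two corners. Thus $\|\varphi_j(z_B)-\varphi_j(z_{B'})\|_2\ge2^{-\alpha a-\lambda k}$. For large $k$, it follows that
$$
\pi_j(B)\le8^dk\sum_{a\le l}2^{-(k-a)\theta+2\lambda k}\le8^dk^2\,2^{-\lambda k}\le2^{-\lambda k/2}.
$$
Lemma A.3 gives covers with $M\le dM_1+6d/\lambda$. Let $m_0$ be any integer exceeding twice this bound.

Choose the least $k$ with $8\cdot2^{-(1-3\lambda/\theta)k}\le h$. Then $2^k=O(h^{-1-4\lambda/\theta})$ and $p=O(h^{-4\alpha/3})$. The inputs of $Z$ meet at most
$$
N(Z,h)\,(h2^k+2)^d=O\big(N(Z,h)\,h^{-\zeta}\big)
$$
closed cubes of level $k$. Each cube of $\mathcal B_j$ has an image of length $O(r)$ under $u_j$, so it activates $O(1)$ hats. Therefore $\|c^*\|_2^2=O(N(Z,h)h^{-\zeta})$, and (8) proves the claim for small $h$. ∎

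### D.2 Proof of Theorem 4.5

The loss on each example is convex, $1$-Lipschitz and $1/4$-smooth in $c$, and its gradient norm is at most its value. In particular, $\|\nabla\mathcal L_S\|_2^2\le\mathcal L_S$.

**Optimization.** Define the moving reference point $\bar c(t)=\gamma^{-1}(\ln T)\,c^\circ+\sum_{s<t}\xi(s)$. The noise cancels in the update of $c(t)-\bar c(t)$, so convexity gives
$$
\|c(t+1)-\bar c(t+1)\|_2^2\le\|c(t)-\bar c(t)\|_2^2-\mathcal L_S(c(t))+2\mathcal L_S(\bar c(t)).
$$
The accumulated noise has variance at most one in every direction. Since $\ln(1+e^{-v})\le e^{-v}$, we get $\mathbb E\,\mathcal L_S(\bar c(t))\le\sqrt e/T$. Summing over $t$ gives
$$
\sum_{t<T}\mathbb E\,\mathcal L_S(c(t))\le\Lambda.
$$
For GD this holds without expectations and the loss is nonincreasing, so $\mathcal L_S(c(T))\le\Lambda/T$.

**Generalization.** Replace one example by an independent copy, and let $c'(t)$ be the resulting iterates under the same noise. The gradient step on the shared examples is nonexpansive. By symmetry, for $t\le T$,
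$$
\mathbb E\|c(t)-c'(t)\|_2\le\frac2n\sum_{s<t}\mathbb E\,\mathcal L_S(c(s))\le\frac{2\Lambda}n.
$$
The loss is $1$-Lipschitz, so $\mathbb E[\mathcal L(c(t))-\mathcal L_S(c(t))]\le2\Lambda/n$. Both risk bounds follow.

**Privacy.** On arbitrary neighboring datasets, each gradient has sensitivity at most $2/n$. The $T$ Gaussian steps together satisfy $\rho$-zero-concentrated differential privacy with $\rho=2T^2/n^2$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-differential privacy [24]. For the stated $T$, the first parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎
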